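# Boolean Stable Models under Arbitrary Fuzzy Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the connectives of a classical propositional formula are replaced with fuzzy operators, some of its stable models may cease to be stable. We show that those surviving every occurrence-by-occurrence replacement are exactly the stable models of a shifted formula. We then ask whether the loss can be prevented by rewriting. Every formula is strongly equivalent to one of quadratic size, over the same atoms, that loses no stable model, whatever facts are added, provided that only one implicator or only one t-conorm is used. With one implicator and one negator, it gains no fuzzy stable model either. If two implicators and two t-conorms are mixed, a rewriting over the same atoms that is correct under all facts can require size exponential in a power of the input size. Finally, one formula in one atom decides whether a left-continuous t-norm, its residuum and a t-conorm preserve all Boolean stable models, and the continuous t-norms, with their residua and the maximum, induce exactly three Boolean semantics.

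## 1 Introduction

Answer set programming rests on the stable model semantics, which is two-valued. Lee and Wang [2025] extended that semantics to fuzzy propositional formulas. Their language puts almost no restriction on the operators, and one formula may use several operators of the same kind. Their model of trust in a social network, for instance, uses three conjunctions.

This freedom affects even the Boolean part of a knowledge base. Lee and Wang prove that Boolean stable models are preserved under one particular selection of operators. They also prove that no selection creates a new two-valued stable model, and they observe that a selection can destroy one: under the Łukasiewicz disjunction, $\{p\}$ is no longer a stable model of $p\lor p$.

This paper asks *which Boolean stable models are independent of the choice of operators, and whether a formula can be rewritten so that all of its stable models are.*

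The first part has a syntactic answer. A stable model survives all choices exactly when it remains stable after a *shift*, which extends the familiar transformation of disjunctive programs to arbitrary formulas.

The answer to the second part depends on how operators are mixed. We give a strongly equivalent rewriting of quadratic size that preserves stable models whenever a single implicator or a single t-conorm is used. It introduces no atoms, remains correct when facts are added, and does not depend on the operators, which need not be continuous or related to each other. The hypothesis cannot be dropped. For two of the implicators and two of the t-conorms listed by Lee and Wang, we prove an unconditional lower bound $2^{N^{\Omega(1)}}$, where $N$ is the input size, for rewritings that introduce no atoms and are correct under all facts.

We also determine when no rewriting is needed, for selections whose implicator is the residuum of a left-continuous t-norm.

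Section 2 recalls the two semantics and Section 3 states the problem. Sections 4 and 5 answer the two parts of the question. Section 6 treats fixed selections, Section 7 discusses earlier work, and Section 8 concludes. Proofs are collected in the appendix.

## 2 Preliminaries

### 2.1 Review: Boolean Stable Models

Let $\sigma$ be a finite nonempty signature. Classical formulas are built from its atoms with $\bot,\top,\neg,\land,\lor,\to$. The size $|F|$ is the number of nodes in the syntax tree of $F$. Inside a formula, a set $K\subseteq\sigma$ stands for the conjunction of its atoms, which is $\top$ if $K$ is empty.

For $Y\subseteq X\subseteq\sigma$, write $Y\models_X F$ if $Y$ satisfies the reduct $F^X$ of [Ferraris 2005]. Atoms, constants, $\land$ and $\lor$ are evaluated in $Y$ as usual, and

- $Y\models_X\neg G$ iff $X\not\models G$;
- $Y\models_X G\to H$ iff $X\models G\to H$, and $Y\models_X G$ implies $Y\models_X H$.

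Thus $Y\models_XF$ implies $X\models F$, and the converse holds for $Y=X$. A model $X$ of $F$ is *stable* if $Y\models_XF$ for no $Y\subsetneq X$. Two formulas are *strongly equivalent* iff they agree under $Y\models_X$ for all $Y\subseteq X$ [Lifschitz et al. 2001].

### 2.2 Review: Fuzzy Stable Models

We follow [Lee and Wang 2025], with all atoms subject to minimization. There are four kinds of operators on $[0,1]$.

- A *negator* is decreasing and exchanges $0$ and $1$.
- A *t-norm* $\otimes$ is increasing, commutative and associative, with unit $1$.
- A *t-conorm* $\oplus$ is increasing, commutative and associative, with unit $0$.
- An *implicator* decreases in its first argument and increases in its second, with $1\to x=x$ and $0\to0=1$.

It follows that $x\otimes y\le\min(x,y)$, that $x\oplus y\ge\max(x,y)$, and that $0\to x=x\to1=1$. All operators are classical on $\{0,1\}$. Lee and Wang list the negator $\neg_sx=1-x$ and the operators in Table 1.

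| t-norms | t-conorms | implicators |
|---|---|---|
| $x\otimes_my=\min(x,y)$ | $x\oplus_my=\max(x,y)$ | $x\to_sy=\max(1-x,y)$ |
| $x\otimes_py=xy$ | $x\oplus_py=x+y-xy$ | $x\to_ry=1$ if $x\le y$, else $y$ |
| $x\otimes_ly=\max(x+y-1,0)$ | $x\oplus_ly=\min(x+y,1)$ | $x\to_ly=\min(1-x+y,1)$ |

*Table 1: Standard operators.*

The value of a fuzzy formula $\Phi$ under $I:\sigma\to[0,1]$ is written $v_I(\Phi)$. For $J\le I$, let $v_{J,I}(\Phi)$ be the value under $J$ of the reduct of $\Phi$ relative to $I$. An atom $p$ has value $J(p)$. Constants, t-norms and t-conorms are evaluated as usual, and
$$v_{J,I}(\neg\Phi)=v_I(\neg\Phi),\qquad v_{J,I}(\Phi\to\Psi)=\min\bigl(v_{J,I}(\Phi)\to v_{J,I}(\Psi),\ v_I(\Phi\to\Psi)\bigr).$$
A *witness* against $I$ is an interpretation $J\le I$ with $J\ne I$ and $v_{J,I}(\Phi)=1$. We call $I$ a *fuzzy stable model* of $\Phi$ if $v_I(\Phi)=1$ and there is no witness against $I$. Induction on $\Phi$ gives:

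**(F1)** $v_{J,I}(\Phi)\le v_I(\Phi)$, with equality if $J=I$ or if all occurrences of atoms in $\Phi$ are in the scope of negation.

## 3 Definitions and Examples

We identify a set of atoms with its characteristic function.

**Definition 1.** A *reading* of a classical formula $F$ is obtained by replacing $\bot,\top$ with $0,1$ and each occurrence of a connective with a fuzzy operator of the corresponding kind. Different occurrences may receive different operators. A set $X\subseteq\sigma$ *survives* a reading if it is a fuzzy stable model of that reading.

Since the operators are classical on $\{0,1\}$, every reading $\Phi$ of $F$ satisfies:

**(F2)** For $Y\subseteq X$, the value $v_{Y,X}(\Phi)$ is $1$ if $Y\models_XF$, and $0$ otherwise.

Hence only stable models of $F$ can survive, as in [Lee and Wang 2025, Theorem 4].

**Definition 2.** A *selection* $A$ consists of one operator of each kind, and $F_A$ is the reading of $F$ that uses them throughout. The selection is *faithful* if, for every $F$, all stable models of $F$ survive $F_A$.

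Theorem 3 of Lee and Wang shows that $(\neg_s,\otimes_m,\oplus_m,\to_s)$ is faithful.

**Example 1.** The stable model $\{p\}$ of $(p\to p)\to p$ survives if both arrows are read as $\to_r$, and also if both are read as $\to_s$. It does not survive $(p\to_sp)\to_rp$, where $J(p)=\frac12$ is a witness.

**Example 2.** Consider the formulas
$$W=\bigl((p\lor p)\to(p\land p)\bigr)\to p,$$
$$V=\bigl((p\to q)\to p\bigr)\land\bigl(p\to(p\to q)\bigr)\land\bigl(q\to(q\land q)\bigr).$$
Their stable models are $\{p\}$ and $\{p,q\}$, respectively. The first is lost under $\otimes_p,\oplus_m,\to_r$, with witness $J(p)=\frac12$. The second is lost under $\to_l$ and any t-norm, with witness $J(p)=\frac12$, $J(q)=0$.

A program is normally written once and then combined with facts describing an instance. A rewriting should remain correct under such additions.

**Definition 3.** Let $\mathcal C$ be a class of readings. A formula $F'$ of the same signature $\sigma$ as $F$ is a *safe version of $F$ for $\mathcal C$* if, for all $K,X\subseteq\sigma$ and every reading $\Phi\in\mathcal C$ of $F'\land K$,
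$$X\text{ survives }\Phi\quad\text{iff}\quad X\text{ is a stable model of }F\land K.$$

## 4 Relation to Shifting

Define the *shift* $F^+$ and an auxiliary formula $F^-$ as follows. If $F$ is an atom, a constant or a negation, then $F^+=F^-=F$. Further, $(G\land H)^\pm=G^\pm\land H^\pm$, and
$$\begin{aligned}(G\lor H)^+&=(\neg H\to G^+)\land(\neg G\to H^+),&(G\lor H)^-&=G^-\lor H^-,\\ (G\to H)^+&=G^-\to H^+,&(G\to H)^-&=\neg G\lor H^-.\end{aligned}$$
Both formulas are classically equivalent to $F$.

An occurrence outside the scope of negation is *positive* if it lies in an even number of antecedents, and *negative* otherwise. The *polarized reading* $F^\sharp$ uses $\oplus_l$ and $\to_r$ for positive occurrences of $\lor$ and $\to$. It uses $\neg_s,\otimes_m,\oplus_m,\to_s$ everywhere else.

**Theorem 1.** *For any formula $F$ and any $X\subseteq\sigma$, the following are equivalent:*

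*(a) $X$ survives every reading of $F$;*

*(b) $X$ survives $F^\sharp$;*

*(c) $X$ is a stable model of $F^+$.*

**Example 3.** The shift of $p\lor p$ consists of two copies of $\neg p\to p$. The shift of the formula in Example 1 is $(\neg p\lor p)\to p$. Neither has a stable model, which accounts for both losses.

**Corollary 1.** *Whether $X$ survives every reading of $F$ is decidable in polynomial time. Whether some set does so is NP-complete.*

## 5 Safe Versions of a Formula

Every $F$ has a safe version for all readings if size is no concern. For each $K$ and each stable model $X$ of $F\land K$, conjoin the rule
$$\Bigl(K\land\bigwedge_{p\in X}\neg\neg p\land\bigwedge_{p\notin X}\neg p\Bigr)\to X.$$
The result is strongly equivalent to $F$, since $K\subseteq Y\subseteq X$ and $Y\models_XF$ imply $Y=X$. In the presence of the facts $K$, this rule excludes every witness against $X$. The question is whether exponentially many rules can be avoided.

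### 5.1 Theorem on a Single Implicator or T-conorm

The construction uses the linear order of the truth values. Put
$$G\sqcup H=(G\to G)\land\bigl((G\to H)\to H\bigr)\land\bigl((H\to G)\to G\bigr).$$
For any implicator, $x\to x=1$ implies $x\to y=1$ or $y\to x=1$. So with a single implicator, satisfying $p\sqcup q$ forces one of $p,q$ to have value $1$, which $p\oplus_lq$ does not.

Let $G^\circ$ be $G$ with each atom $q$ replaced by $\neg\neg q$, and let
$$C_q=\neg\neg q\to q,\qquad Z=\bigwedge_{q\in\sigma}C_q,\qquad\bar p=\bigwedge_{q\in\sigma}(p\to C_q).$$
Then $Y\models_XZ$ iff $Y=X$. For $Y\subsetneq X$, we have $Y\models_X\bar p$ iff $p\notin Y$. The formulas $P_G$ and $N_G$ below describe satisfaction and violation of the reduct of $G$.

| $G$ | $P_G$ | $N_G$ |
|---|---|---|
| $p$ | $p$ | $\bar p$ |
| $\bot$, $\top$, $\neg H$ | $G^\circ$ | $\neg G^\circ$ |
| $G_1\land G_2$ | $P_{G_1}\land P_{G_2}$ | $N_{G_1}\lor N_{G_2}$ |
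| $G_1\lor G_2$ | $P_{G_1}\lor P_{G_2}$ | $N_{G_1}\land N_{G_2}$ |
| $G_1\to G_2$ | $G^\circ\land(N_{G_1}\lor P_{G_2})$ | $\neg G^\circ\lor(P_{G_1}\land N_{G_2})$ |

Define $F^\dagger$ as the conjunction of the following formulas, for all $p,q\in\sigma$:

- **(D1)** $F^\circ$;
- **(D2)** $p\sqcup(p\to C_q)$;
- **(D3)** $N_F\to Z$;
- **(D4)** $P_F$;
- **(D5)** $(p\lor\dots\lor p)\to p$, with $|F|$ disjuncts;
- **(D6)** $\neg p\sqcup\neg\neg p$.

Formulas (D2) and (D3) handle a single implicator, while (D4) and (D5) handle a single t-conorm. Formula (D6) serves to exclude stable models that are not two-valued.

**Theorem 2.** *The formula $F^\dagger$ has size $O((|F|+|\sigma|)^2)$ and is computable in polynomial time. Moreover:*

*(a) $F^\dagger$ is strongly equivalent to $F$.*

*(b) $F^\dagger$ is a safe version of $F$ for the readings that use a single implicator or a single t-conorm.*

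*(c) If $K\subseteq\sigma$ and a reading of $F^\dagger\land K$ uses a single implicator and a single negator, then its fuzzy stable models are exactly the Boolean stable models of $F\land K$.*

Existence of a Boolean stable model is $\Sigma_2^P$-hard [Eiter and Gottlob 1995], so (c) has the following consequence.

**Corollary 2.** *For every selection $A$, it is $\Sigma_2^P$-hard to decide, given $F$, whether $F_A$ has a fuzzy stable model.*

### 5.2 Theorem on Mixed Operators

Polarized readings use only two implicators and two t-conorms, so they lie just outside the scope of Theorem 2(b).

**Theorem 3.** *There are negation-free disjunctive programs $F_n$ of size $O(n^3)$ such that every safe version of $F_n$ for the polarized readings has size $2^{\Omega(n^{1/8})}$.*

The bound does not require the safe version to be strongly equivalent to $F_n$. If new atoms are allowed, a conditional obstacle remains. By Theorem 1 and Corollary 1, unless $\mathrm{NP}=\Sigma_2^P$, there is no polynomial-time translation $F\mapsto G$ such that $F$ has a stable model iff some set survives $G^\sharp$.

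## 6 Some Properties of Fixed Selections

A selection is *residuated* if its t-norm is left-continuous and its implicator is the residuum, that is, $z\le x\to y$ iff $z\otimes x\le y$. Its t-conorm and negator are arbitrary. For these selections, the formula $W$ of Example 2 is a complete test.

**Theorem 4.** *For a residuated selection $A$, the following are equivalent:*

*(a) $A$ is faithful;*

*(b) $\{p\}$ survives $W_A$;*

*(c) $\bigl((x\oplus x)\to(x\otimes x)\bigr)>x$ for all $x<1$.*

*If the t-norm is continuous, they hold iff $\otimes=\min$ and $\oplus=\max$.*

**Example 4.** Continuity is needed in the last assertion. Let $x\otimes y=0$ if $\min(x,y)\le\frac12$ and $\max(x,y)\le\frac34$, and let $x\otimes y=\min(x,y)$ otherwise. This is a left-continuous t-norm. For associativity, note that any product of three values $x\le y\le z$ equals $x\otimes y$. With $\oplus=\max$, the left side of (c) is $\frac34$ for $0<x\le\frac12$ and $1$ elsewhere. So the selection is faithful.

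For continuous t-norms we use the theorem of Mostert and Shields [1957]; see also [Hájek 1998]. The non-idempotent points of a continuous t-norm form disjoint open intervals $(\alpha,\beta)$. On each *component* $[\alpha,\beta]$, the t-norm is isomorphic to $\otimes_l$ or $\otimes_p$. On pairs that share no component, it is the minimum.

Let $S_\otimes(F)$ be the family of sets surviving $F_A$, where $A$ consists of $\neg_s$, $\otimes$, the maximum and the residuum of $\otimes$.

**Theorem 5.** *Let $\otimes$ be a continuous t-norm. Then $S_\otimes=S_{\otimes_l}$ if $\otimes$ has a Łukasiewicz component, and $S_\otimes=S_{\otimes_p}$ if it has a product component but no Łukasiewicz component. In the remaining case $\otimes=\otimes_m$. For every $F$,*
$$S_{\otimes_l}(F)\subseteq S_{\otimes_p}(F)\subseteq S_{\otimes_m}(F)=\{X:X\text{ is a stable model of }F\}.$$
*The first inclusion is strict for $V$ and the second for $W$.*

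Most selections from Table 1 are not residuated, but they can be settled directly.

**Proposition 1.** *With any fixed negator, exactly five of the 27 selections from Table 1 are faithful. They are $(\otimes_m,\oplus_m,\to_r)$ and the four that use $\to_s$ and avoid $\otimes_l$ and $\oplus_l$.*

## 7 Other Related Work

Shifting preserves the stable models of head-cycle-free programs, whether disjunctive [Ben-Eliyahu and Dechter 1994], nested [Linke et al. 2004] or fuzzy [Alviano and Peñaloza 2015]. For disjunctive programs, the connection of $\oplus_l$ with shifting and with a drop in complexity is known; see [Blondeel et al. 2014; Mushthofa et al. 2015]. Theorem 1 covers nested implications and all operators, and needs no acyclicity condition.

Boolean programs are usually embedded in Łukasiewicz programs through the rules $p\oplus_lp\to_rp$ [Alviano and Peñaloza 2015]. Formula (D5) adapts these rules to arbitrary t-conorms, for which they need not force two-valuedness. The last two conjuncts of $G\sqcup H$ are Dummett's [1959] definition of disjunction in Gödel logic. The formulas $P_G,N_G$ follow the usual classical encoding of the reduct [Pearce et al. 2009]. Corollary 2 extends the $\Sigma_2^P$-hardness results of [Schockaert et al. 2012; Alviano and Peñaloza 2015] to every selection, for arbitrary formulas.

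Theorem 3 uses the saturation technique of [Eiter and Gottlob 1995]. Converting a propagation procedure into a monotone circuit to obtain lower bounds is an idea used for global constraints by Bessiere et al. [2009].

The closest analogue of Theorem 4 is due to Haniková and Savický [2016]. They characterize the $\mathrm{FL}_{ew}$-algebras with classical *satisfiability* by the existence of a two-element quotient, and give a one-term test for chains. We also use two-element quotients, but stability requires them for subalgebras that may omit $0$. The two properties differ: product logic has classical satisfiability, yet is not faithful. The first step in our proof of Theorem 4 was suggested by Kolesárová's [1999] theorem that left-continuous Archimedean t-norms are continuous.

## 8 Conclusion

The stable models that survive every reading are those of the shift. All other stable models can be protected at quadratic cost if either the implicator or the t-conorm is kept fixed. If both vary, no polynomial bound is possible over the original signature under arbitrary facts.

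We have not characterized the sets that survive $F_A$ for every selection $A$. They can properly include the stable models of $F^+$, as $(p\lor p)\land((p\lor p)\to p)$ shows.

## A Proofs

Once a reading is fixed, the value of an occurrence of a classical subformula means the value of the corresponding fuzzy subformula. We use three observations throughout.

- A conjunction has value $1$ iff both conjuncts do.
- If an implication and its antecedent have value $1$, so does its consequent.
- If $J\le X$ and $X\not\models G$, then $v_{J,X}(G)=0$, by (F1) and (F2).

### A.1 Proofs of Theorem 1 and Corollary 1

By the definition of the shift,
$$Y\models_X(G\lor H)^+\quad\text{iff}\quad(X\models H\text{ or }Y\models_XG^+)\text{ and }(X\models G\text{ or }Y\models_XH^+).\tag{1}$$

**Lemma 1.** *Fix a reading of $F$. Let $J\le X$ and $Y=\{p:J(p)=1\}$.*

*(i) If $Y\models_XF^-$, then $v_{J,X}(F)=1$.*

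*(ii) If $v_{J,X}(F)=1$, then $Y\models_XF^+$.*

*Proof.* We use simultaneous induction. Atoms, constants, negations and conjunctions are immediate.

Let $F=G\lor H$. Part (i) follows from $x\oplus y\ge\max(x,y)$. For (ii), if $X\not\models H$ then $H$ has value $0$. So $G$ has value $1$ and $Y\models_XG^+$. The same holds with $G,H$ exchanged, and (1) applies.

Let $F=G\to H$. In (i), either $X\not\models G$, so that $v_{J,X}(G)=v_X(G)=0$, or $Y\models_XH^-$, so that $v_{J,X}(H)=v_X(H)=1$. In both cases $v_{J,X}(F)=1$. In (ii), $X\models F$ by (F1). If $Y\models_XG^-$, then $G$ has value $1$ by (i). Hence $H$ has value $1$ and $Y\models_XH^+$. ∎

Define $F^\flat$ like $F^\sharp$, but with $\oplus_l$ and $\to_r$ at the negative occurrences instead. Thus
$$(G\to H)^\sharp=G^\flat\to_rH^\sharp,\qquad(G\to H)^\flat=G^\sharp\to_sH^\flat.$$

**Lemma 2.** *Let $Y\subseteq X$, and let $J$ be $1$ on $Y$, $\frac12$ on $X\setminus Y$, and $0$ elsewhere. If $X\models F$, then $v_{J,X}(F^\sharp)$ is $1$ when $Y\models_XF^+$, and $\frac12$ otherwise. The same holds for $F^\flat$ and $F^-$.*

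*Proof.* We again use simultaneous induction. Atoms, constants, negations and the connectives read as $\min$ or $\max$ are immediate.

Consider $(G\lor H)^\sharp$. If $X$ satisfies both disjuncts, both have value at least $\frac12$, so $\oplus_l$ gives $1$. Otherwise the value is that of the disjunct true in $X$. Both cases agree with (1).

Consider $F=G\to H$. If $X\not\models G$, both readings have value $1$, and both $Y\models_XF^+$ and $Y\models_XF^-$. Otherwise the antecedent and consequent have values $a,b\in\{\frac12,1\}$. Then $a\to_rb$ is $\frac12$ if $(a,b)=(1,\frac12)$ and $1$ otherwise, as required for $G^-\to H^+$. Also $a\to_sb=b$, as required for $\neg G\lor H^-$. ∎

*Proof of Theorem 1.* Each of (a)–(c) implies $X\models F$, and (a) clearly implies (b). If $Y\subsetneq X$ and $Y\models_XF^+$, Lemma 2 gives a witness for $F^\sharp$. So (b) implies (c). A witness for any reading gives such a $Y$ by Lemma 1(ii). So (c) implies (a). ∎

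**Lemma 3.** *Let $X\models F$. One can construct in polynomial time a monotone circuit with $O(|\sigma|(|F|+|\sigma|))$ gates that accepts $K\subseteq X$ iff $X$ is a stable model of $F^+\land K$.*

*Proof.* For $G$ true in $X$ and $Y\subseteq X$, define $T_G(Y)\subseteq X$ as follows.

- $T_p(Y)=\{p\}$, and $T_G(Y)=\emptyset$ if $G$ is $\top$ or a negation.
- $T_{G\land H}(Y)=T_G(Y)\cup T_H(Y)$.
- $T_{G\lor H}(Y)=\emptyset$ if $X$ satisfies both disjuncts. Otherwise it is the set for the disjunct true in $X$.
- $T_{G\to H}(Y)=T_H(Y)$ if $Y\models_XG^-$, and $\emptyset$ otherwise.

By induction and (1), $Y\models_XG^+$ iff $T_G(Y)\subseteq Y$.

The formula $G^-$ is built with $\land,\lor$ from atoms, constants and negations. With $X$ fixed, the condition $Y\models_XG^-$ is therefore a monotone formula in $Y$ of size $O(|G|)$. The antecedents tested in computing $T_F$ are disjoint parts of $F$. Add a gate for each positive occurrence, saying whether the recursion reaches it, and for each atom take the disjunction over its occurrences. This computes $T_F$ by a monotone circuit of size $O(|F|+|\sigma|)$.

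Starting from $K$, apply $Y\mapsto Y\cup T_F(Y)$ a total of $|\sigma|$ times. The result is the least $Y\supseteq K$ with $Y\models_XF^+$. Accept iff it contains every atom of $X$. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 1 and Lemma 3 with $K=\emptyset$. A normal program equals its shift, and existence of a stable model is NP-hard for normal programs [Marek and Truszczyński 1991]. ∎

### A.2 Proof of Theorem 2

**Lemma 4.** *Let $J\le I$, and take a reading of $G\sqcup H$ with a single implicator. Suppose that all copies of $G$ have values $(g',g)$ under $(v_{J,I},v_I)$, and all copies of $H$ have values $(h',h)$.*

*(i) If $v_{J,I}(G\sqcup H)=1$ and the two pairs are comparable componentwise, then $g'=1$ or $h'=1$.*

*(ii) If $v_I(G\sqcup H)=1$ and $g',h'\in\{0,1\}$ are not both $0$, then $v_{J,I}(G\sqcup H)=1$.*

*Proof.* (i) The first conjunct gives $g'\to g'=g\to g=1$. If $(g',g)\le(h',h)$, monotonicity gives $v_{J,I}(G\to H)=1$, so $h'=1$ by the second conjunct. If $(h',h)\le(g',g)$, it gives $v_{J,I}(H\to G)=1$, so $g'=1$ by the third.

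(ii) Each conjunct has $v_I$-value $1$. The first therefore has $v_{J,I}$-value $g'\to g'=1$. Suppose $g'=1$. Then $g=1$ and $v_{J,I}(G\to H)=\min(h',h)=h'$. So the second conjunct has value $h'\to h'=1$. The third has value $1$ because its consequent does. For $h'=1$, exchange the roles of these two conjuncts. ∎

Regard $P_G$ and $N_G$ as $\land,\lor$-combinations of three kinds of *leaves*: atoms $p$, formulas $\bar p$, and *frozen* formulas $H^\circ$ or $\neg H^\circ$. Given $Y\subseteq X$, *mark* the atoms in $Y$, the formulas $\bar p$ with $p\notin Y$, and the frozen formulas true in $X$. Mark a conjunction if both parts are marked, and a disjunction if at least one is.

**Lemma 5.** *$P_G$ is marked iff $Y\models_XG$, and $N_G$ is marked iff $Y\not\models_XG$.*

*Proof.* Use induction on $G$. The table defining $P_G,N_G$ consists of the clauses for $\models_X$ and their negations, and $G^\circ$ is classically equivalent to $G$. ∎

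*Proof of Theorem 2.* Each of $P_F,N_F$ has at most $|F|$ leaves, each of size $O(|F|+|\sigma|)$. The size and time bounds follow.

**(a)** Let $Y\subseteq X$. We always have $Y\models_Xp\lor(p\to C_q)$ and $Y\models_X\neg p\lor\neg\neg p$. Since $\sqcup$ is classically equivalent to $\lor$, Lemma 4(ii) and (F2) show that (D2) and (D6) hold under $Y\models_X$. So does (D5).

If $X\not\models F$, then both $F$ and (D1) fail. Assume $X\models F$, so that (D1) holds.

If $Y=X$, then $F$ holds, and (D3) holds because $Z$ does. All marked leaves hold, so (D4) holds by Lemma 5.

If $Y\subsetneq X$, a leaf holds iff it is marked. Also $X\models Z$ but $Y\not\models_XZ$. By Lemma 5, each of (D3) and (D4) holds iff $Y\models_XF$.

**(b)** By (a) and (F2), every set surviving a reading of $F^\dagger\land K$ is a stable model of $F\land K$. Conversely, let $X$ be a stable model of $F\land K$. Then $X$ satisfies the reading. Suppose $J$ is a witness against it, and put $Y=\{p:J(p)=1\}$. We have $K\subseteq Y\subsetneq X$, so $Y\not\models_XF$. Thus $N_F$ is marked and $P_F$ is not.

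Whatever the operators, a frozen leaf has its classical value in $X$ under $v_{J,X}$. Also $v_{J,X}(C_q)$ is $J(q)$ for $q\in X$, and $1$ otherwise.

*Case 1: a single implicator.* For fixed $p,q$, all copies of $p\to C_q$ have the same pair of values, of the form $(h',1)$. The pair for $p$ is $(J(p),1)$ or $(0,0)$, and is comparable with it. By (D2) and Lemma 4(i), $v_{J,X}(p\to C_q)=1$ whenever $p\notin Y$.

Hence every marked leaf has value $1$, and so does $N_F$. By (D3), $Z$ has value $1$. This means $J(q)=1$ for all $q\in X$, a contradiction.

*Case 2: a single t-conorm.* Let $m<1$ be the largest value of $J$ on $X\setminus Y$, attained at an atom $r$. Let $m_j=m\oplus\dots\oplus m$ with $j$ terms. This sequence is nondecreasing. By (D5) for $r$, we have $m_{|F|}<1$.

Every unmarked leaf has value at most $m$. This is clear for atoms and frozen leaves. An unmarked $\bar p$ has $p\in Y$, and its conjunct $p\to C_r$ has value $m$.

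By induction, an unmarked combination of $j$ leaves has value at most $m_j$. Indeed, an unmarked conjunction is bounded by an unmarked conjunct. In an unmarked disjunction both parts are unmarked, and $m_i\oplus m_{j-i}=m_j$. Therefore $v_{J,X}(P_F)\le m_{|F|}<1$, contradicting (D4).

**(c)** By (b), it suffices to show that every fuzzy stable model $I$ of the reading is two-valued. Apply Lemma 4(i), with $J=I$, to (D6). It gives $v_I(\neg p)=1$ or $v_I(\neg\neg p)=1$, so $v_I(\neg\neg p)\in\{0,1\}$ for every $p$. Put
$$X=\{p:v_I(\neg\neg p)=1\},\qquad Y=\{p:I(p)=1\}.$$
Then $K\subseteq Y\subseteq X$. Under $v_I$, each frozen formula has its classical value in $X$. So $X\models F$ by (D1). Applying Lemma 4(i) to (D2) in the same way gives
$$v_I(p\to C_q)=1\quad\text{for all }p\notin Y\text{ and all }q.\tag{2}$$
Thus all marked leaves have $v_I$-value $1$.

Suppose $Y\not\models_XF$. Then $v_I(N_F)=1$, so $v_I(Z)=1$ by (D3). This gives $Y=X$, contradicting $X\models F$. Hence $Y\models_XF$, and by (a), $Y\models_XF^\dagger\land K$.

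We now show that $Y$, which lies below $I$, satisfies the reduct relative to $I$. The functions $v_{Y,I}$ and $v_{Y,X}$ agree on the following formulas.

- They agree on atoms and, by (F1), on frozen formulas.
- On $C_q$, both give $Y(q)$ if $q\in X$, and $1$ otherwise.
- On $p\to C_q$, both give the value of $C_q$ if $p\in Y$. Both give $1$ if $p\notin Y$, using (2).

They consequently agree on all $\land,\lor$-combinations of these formulas. So $K$, (D1) and (D4) have $v_{Y,I}$-value $1$. The same holds for (D3) and (D5), whose antecedents and consequents are such combinations and whose $v_I$-values are $1$. It holds for (D2) by Lemma 4(ii), and for (D6) by (F1). Since $I$ is stable, $I=Y$. ∎

### A.3 Proof of Theorem 3

We use the following form of Razborov's lower bound, due to Alon and Boppana [1987]. Let $k=\lfloor n^{1/4}\rfloor$. *A monotone circuit on the edge variables of $n$-vertex graphs that accepts all graphs containing a $k$-clique and rejects all $(k-1)$-colourable graphs has $2^{\Omega(\sqrt k)}$ gates.*

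*Proof of Theorem 3.* Assume $k\ge3$. Let $\sigma$ consist of $w$, the atoms $e_{ij}$ for $1\le i<j\le n$, and the atoms $c_{ia}$ for $1\le i\le n$ and $1\le a<k$. Let $F_n$ be the conjunction of all formulas
$$c_{i1}\lor\dots\lor c_{i,k-1},\qquad(e_{ij}\land c_{ia}\land c_{ja})\to w,\qquad w\to p\quad(p\in\sigma).$$
Its size is $O(n^3)$. Every subformula is true in $\sigma$, so $Y\models_\sigma F_n$ iff $Y\models F_n$.

Regard a set $K$ of atoms $e_{ij}$ as a graph. A model of $F_n\land K$ other than $\sigma$ omits $w$, and so yields a proper $(k-1)$-colouring of $K$. Conversely, such a colouring, together with $K$, is a model omitting $w$. Thus $\sigma$ is a stable model of $F_n\land K$ iff $K$ is not $(k-1)$-colourable.

Let $G$ be a safe version of $F_n$ for the polarized readings. By Theorem 1, $\sigma$ is a stable model of $(G\land K)^+=G^+\land K$ iff $K$ is not $(k-1)$-colourable. Taking the complete graph shows that $\sigma\models G$.

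Apply Lemma 3 with $X=\sigma$, and set all inputs other than the $e_{ij}$ to $0$. The resulting monotone circuit has $O(|\sigma|(|G|+|\sigma|))$ gates and accepts exactly the graphs that are not $(k-1)$-colourable. Since $|\sigma|=O(n^2)$, we obtain $|G|=2^{\Omega(n^{1/8})}$. ∎

### A.4 Proof of Theorem 4

For $X\models F$, define a formula $F[X]$, built from atoms of $X$ with $\top,\land,\lor,\to$, by the following recursion.

- Atoms and $\top$ are unchanged.
- A negation, or an implication whose antecedent is false in $X$, becomes $\top$.
- A disjunction with exactly one disjunct $G$ true in $X$ becomes $G[X]$.
- In all other cases both arguments are true in $X$, and $(G\odot H)[X]=G[X]\odot H[X]$.

Consider an algebra with operations for $\land,\lor,\to$ and a constant $1$ for $\top$. A *proper model* of $F[X]$ in it is an assignment on $X$, not constantly $1$, that gives $F[X]$ the value $1$. Write $\mathbf 2$ for the two-element Boolean algebra.

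**Lemma 6.** *Let $X\models F$. Then $X$ survives $F_A$ iff $F[X]$ has no proper model in $[0,1]$ with the operators of $A$. Also, $X$ is a stable model of $F$ iff $F[X]$ has no proper model in $\mathbf 2$.*

*Proof.* Subformulas false in $X$ have value $0$ under $v_{J,X}$. Using $0\oplus x=x$ and $0\to x=1$, induction gives $v_{J,X}(F_A)=v_J(F[X]_A)$ for all $J\le X$. This proves the first claim. For the second, restrict to two-valued $J$ and use (F2). ∎

In the next lemma, juxtaposition and powers refer to $\otimes$.

**Lemma 7.** *Suppose a residuated selection satisfies Theorem 4(c), and let $a<1$. Then some subalgebra $B\supseteq[a,1]$ has a homomorphism $h$ to $\mathbf 2$ with $h(a)=0$.*

*Proof.* Put $d(x)=(x\oplus x)\to x^2$. Then
$$d(x)\,x\le d(x)(x\oplus x)\le x^2,\qquad\text{and }d(x)>x\text{ for }x<1.\tag{3}$$
The set $U=\{y:y^n>a\text{ for all }n\ge1\}$ contains $1$ but not $a$. It is upward closed, and closed under $\otimes$ because $(yz)^n\ge\min(y,z)^{2n}$. Let $\theta=\inf U$.

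*Step 1: $\theta\notin U$.* Otherwise $\theta^2=\theta>a$. By left-continuity there is $c<\theta$ with $c^2>a$. Let $x=\theta\to c$. Then $x\ge c$ and $\theta x\le c$, and hence $x<\theta$. Let $y=d(x)>x$.

If $\theta y\le x$, then $\theta y=\theta(\theta y)\le\theta x\le c$. This gives $y\le x$, which is false. So $\theta y>x$, and by left-continuity $uy>x$ for some $u<\theta$. By (3),
$$x^2\le uyx\le ux^2.$$
Iterating, $a<c^2\le x^2\le u^nx^2\le u^n$ for all $n$. Thus $u\in U$, contradicting $u<\theta$.

*Step 2: the homomorphism.* Now $U=(\theta,1]$, with $\theta<1$ and $\theta^n\le a$ for some $n$. Let
$$B=\{y:y\ge\theta^n\text{ for some }n\ge1\}.$$
This set contains $[a,1]$ and is closed under $\otimes$. It is closed under $\oplus$ and $\to$, since $x\oplus y\ge y$ and $x\to y\ge y$. Let $h$ be $1$ on $U$ and $0$ on $B\setminus U$. Then $h(a)=0$, and $h$ preserves $\otimes$.

Put $t=d(\theta)\in U$. If $\theta\oplus\theta$ were in $U$, so would be $t(\theta\oplus\theta)$. That element is at most $\theta^2$ by (3), a contradiction. Hence $\theta\oplus\theta\le\theta$, and $h$ preserves $\oplus$.

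For the implicator, take $x,y\in B$.

- If $y\in U$, then $x\to y\ge y$ lies in $U$.
- If $x\in U$ and $y\notin U$, then $x\to y\notin U$, because $x(x\to y)\le y$.
- If $x\notin U$, choose $n$ with $y\ge\theta^n$. From $t\theta\le\theta^2$ we get $t^nx\le t^n\theta\le\theta^{n+1}\le y$. So $x\to y\ge t^n$ lies in $U$. ∎

*Proof of Theorem 4.* Clearly (a) implies (b). For $J(p)=x$, the value $v_{J,\{p\}}(W_A)$ is $d(x)\to x$, which is $1$ iff $d(x)\le x$. So (b) and (c) are equivalent.

Assume (c), and let $J$ be a proper model of some $F[X]$ in $[0,1]$. Apply Lemma 7 to the least value $a$ of $J$. Then $h\circ J$ is a proper model in $\mathbf 2$. By Lemma 6, (a) holds.

Finally, let $\otimes$ be continuous. If it has a component, let $x$ correspond to $\frac34$ under the isomorphism with $\otimes_l$ or $\otimes_p$. Then $d(x)\le x\to(x\otimes x)=x$, so (c) fails. If $\otimes=\min$, then $d(x)$ is $1$ when $x\oplus x=x$, and $x$ otherwise. So (c) says that $\oplus$ is idempotent, which by monotonicity means $\oplus=\max$. ∎

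### A.5 Proof of Theorem 5

Let $\mathbf L$ be $[0,1]$ with $\otimes_l$, and let $\mathbf P$ be $(0,1]$ with $\otimes_p$. Equip both with the maximum and the residuum.

**Lemma 8.** *Let $\otimes$ be continuous, and equip $[0,1]$ with $\otimes$, the maximum and the residuum. Then $F[X]$ has a proper model in this algebra iff it has one in $\mathbf 2$, or in one of $\mathbf L,\mathbf P$ for which $\otimes$ has a component of the corresponding type.*

*Proof.* For $x>y$, the residuum $x\to y$ is computed inside the component if $x,y$ share one, and equals $y$ otherwise. So a Łukasiewicz component gives a subalgebra $[\alpha,\beta)\cup\{1\}$ isomorphic to $\mathbf L$. A product component gives a subalgebra $(\alpha,\beta)\cup\{1\}$ isomorphic to $\mathbf P$. Since $\mathbf 2$ is also a subalgebra, the condition is sufficient.

Conversely, let $J$ be a proper model with least value $a<1$. Suppose first that $a\in[\alpha,\beta)$ for a Łukasiewicz component, or $a\in(\alpha,\beta)$ for a product component. Let $\varphi:[\alpha,\beta]\to[0,1]$ be the isomorphism. By the description of the operations, $h(y)=\varphi(\min(y,\beta))$ is a homomorphism from $[\alpha,1]$ to $\mathbf L$, or from $(\alpha,1]$ to $\mathbf P$, respectively.

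In the remaining case, $a$ is idempotent and is not the left endpoint of a Łukasiewicz component. Then $(a,1]$ is closed under $\otimes$, so $x\to a=a$ for $x>a$. The map $h$ sending $a$ to $0$ and $(a,1]$ to $1$ is a homomorphism from $[a,1]$ to $\mathbf 2$.

In each case $h(a)\ne1$, so $h\circ J$ is a proper model. ∎

*Proof of Theorem 5.* A proper model in $\mathbf 2$ is one in $\mathbf L$. A proper model in $\mathbf P$ also yields one in $\mathbf L$, by the standard logarithmic rescaling. Let $\delta(G)$ be minus the logarithm of the value of $G$. Then
$$\delta(G\land H)=\delta(G)+\delta(H),\qquad\delta(G\lor H)=\min(\delta(G),\delta(H)),$$
$$\delta(G\to H)=\max(\delta(H)-\delta(G),0).$$
Choose $\varepsilon>0$ with $\varepsilon\delta\le1$ on all atoms of $X$ and all subformulas of $F[X]$. By induction, the assignment $p\mapsto1-\varepsilon\delta(p)$ gives each subformula $G$ the value $1-\varepsilon\delta(G)$ in $\mathbf L$.

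Lemmas 6 and 8 now give the classification and the inclusions. The second inclusion is strict for $W$ by Theorem 4.

For the first, $\{p,q\}\notin S_{\otimes_l}(V)$ by Example 2. Note that $V[\{p,q\}]=V$, and that $V$ has no proper model in $\mathbf 2$. In $\mathbf P$, its last conjunct forces $q=1$, and then its first forces $p=1$. So $\{p,q\}\in S_{\otimes_p}(V)$. ∎

### A.6 Proof of Proposition 1

The negator is irrelevant by Lemma 6. The following selections are not faithful.

- Those with $\oplus_l$ lose the stable model of $p\lor p$, with witness $J(p)=\frac12$.
- Those with $\to_l$ lose the stable model of $V$, by Example 2.
- Those with $\to_r$ and $(\otimes,\oplus)\ne(\otimes_m,\oplus_m)$ lose the stable model of $W$. At $x=\frac12$ we have $x\oplus x>x\otimes x$, so the antecedent of $W$ has value $x\otimes x\le x$.
- Those with $\to_s$ and $\otimes_l$ lose the stable model $\{p\}$ of $((p\to p)\land(p\to p))\to p$. Its antecedent has value $0$ at $J(p)=\frac12$.

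The selection $(\otimes_m,\oplus_m,\to_r)$ is faithful by Theorem 4.

For the other four, the argument for [Lee and Wang 2025, Theorem 3] applies. In them, $x\otimes y=0$ only if an argument is $0$, and $x\oplus y=1$ only if an argument is $1$. Also, $x\to_sy=1$ only if $x=0$ or $y=1$, and $x\to_sy=0$ only if $x=1$ and $y=0$.

Given a proper model $J$ of $F[X]$, put $Y=\{p:J(p)=1\}$. By induction, subformulas with value $1$ are true in $Y$, and those with value $0$ are false in $Y$. So $Y$ is a proper model in $\mathbf 2$, and Lemma 6 shows that the selection is faithful. ∎
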